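\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\PoA}{\mathrm{PoA}}

\title{A Bayesian Game Approach to Secure Interdependent Network Design: Topology as a Price for Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operators of interdependent infrastructures seldom know how many links an attacker can remove. Chen, Touati and Zhu studied the sequential design of a two-layer network against an attacker of known strength, and left the Bayesian game open. In this paper, we solve that game for every finitely supported prior, all link costs and all layer sizes exceeding the largest attack, up to an additive error that does not grow with the network. Up to this error, the first operator's best move is to secure some nodes fully and leave the others isolated. This quotes its follower a constant price per unit of edge connectivity. We then study stacks of $L$ layers, where each operator builds links inside its layer and to the preceding one. For generic valuations and large layers, an explicit recursion gives the security level of every subgame perfect equilibrium. For such stacks with identical layers and operators and a single link cost, the worst-case price of anarchy in total payoff is exactly $2$ for two layers and $2^{\Theta(L)}$ in general, with no assumption on the shape of the prior. If the team's net benefit is at least $1/(5L)$ of its gross benefit, the worst case is $\exp(L\pm O(\sqrt{L\log L}))$. Finally, a case study shows that cheaper links between layers can reduce security.
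\end{abstract}

\section{Introduction}
Infrastructures enabled by the Internet of Things (IoT) are deployed in layers. A backbone comes first, relays are attached to it, and devices are attached to the relays. The layers often belong to different operators. Each operator needs the whole network to stay connected under attack, and each would like the others to pay for the necessary links.

Chen, Touati and Zhu \cite{ctz} model this conflict as a dynamic game. Two operators build links in turn, and an adversary then removes up to $k$ of them. Since $k$ is known, security is all or nothing, and the first operator spends the least amount that lets the second afford a $(k+1)$-edge-connected network. In practice, $k$ is uncertain. The authors point out that this leads to a dynamic Bayesian game, which they leave for future work \cite[Section~III]{ctz}.

Uncertainty changes the nature of the problem, because the follower now decides how much connectivity to buy. Its decision depends on the cost of augmenting the leader's graph to every possible level. Two graphs with the same number of links can therefore lead to different decisions. The leader must choose, among all graphs, the augmentation problem that gives the follower the best incentives.

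In this paper, we show that this choice is essentially the choice of a price. Whatever the leader builds, the follower can obtain a given fraction of a connectivity level for at most the same fraction of its cost, plus a bounded number of links. Thus no topology can create a volume discount. Isolated nodes make the cost proportional, so they are the best instrument available. The leader behaves like a monopolist selling connectivity, and with several layers the markups compound.

Our contributions are the following.
\begin{enumerate}
\item We solve the Bayesian two-layer game for arbitrary finitely supported priors and link costs, when each layer has more nodes than the largest attack has links (Theorem~\ref{thm:two}). The additive error is the cost of a number of links that depends only on the largest attack and the cost ratios.
\item We solve stacks with any number of heterogeneous layers. For nondegenerate parameters, which are generic, and sufficiently large layers, all equilibria have the same security level, and a recursion computes it (Theorem~\ref{thm:stack}).
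\item For large nondegenerate stacks with identical layers and operators and a single link cost, we show that the worst-case price of anarchy is $2$ for $L=2$ and $2^{\Theta(L)}$ in general. The base of the exponential is $e$ if the team's relative margin is at least $1/(5L)$ (Theorem~\ref{thm:poa}). Against a known attacker, the same stacks reach the team's security level.
\item We give a polynomial-time construction of near-optimal leader networks for the two-layer game, and we exhibit a family of stacks with a sharp threshold in the cost of links between layers.
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the games. Section~\ref{sec:analysis} derives the equilibria and their efficiency. Section~\ref{sec:alg} describes the construction. Section~\ref{sec:cases} gives two case studies, and Section~\ref{sec:conclusion} states what remains open.

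\section{Related Work}\label{sec:related}
Network design by a single defender against a strategic adversary is studied in \cite{dg,bct}, with layered requirements in \cite{ctz2} and with recovery in \cite{ctz3}. Harary's graphs \cite{harary}, which are $K$-edge-connected with $\lceil Kn/2\rceil$ links on $n>K\ge2$ nodes, are a basic tool in this literature. The closest work is \cite{ctz}. It treats two operators and a known attacker, and constructs equilibrium networks for equal layers under parity and cost conditions. We know of no earlier solution of its Bayesian version.

Our graph arguments use the classical approach to connectivity augmentation of Frank \cite{frank}, together with the three-set inequality behind Lov\'asz's splitting-off theorem \cite{lovasz}. Bang-Jensen and Jord\'an \cite{bj} show that keeping the graph simple costs a bounded number of extra links, and partition constraints are treated in \cite{bgjs}. Lemma~\ref{lem:complete} adapts these methods to two link prices and one forbidden link type. For arbitrary costs, fractional solutions can be rounded with an additive loss in connectivity \cite{hkz}. We need the loss to be in cost instead, since one unit of connectivity can decide an operator's choice.

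Sequential provision of a public good is studied by Varian \cite{varian}, weakest-link goods in \cite{hirshleifer,vicary}, and commitments to match contributions in \cite{guttman}. Our operators have no contracts or transfers, and the commitment comes from the graph alone. Compounding markups go back to Spengler \cite{spengler}, and their effect on supply chains is analyzed in \cite{ck,pr,hinnosaar}. Like Hinnosaar \cite{hinnosaar}, we work with inverse best responses. Those works take linear prices as given and impose regularity on demand. Here linear pricing is derived, every player also values the final good, and the efficiency bounds need no regularity of the prior.

\section{Interdependent Infrastructure Model and Problem Formulation}\label{sec:model}
There are $L\ge2$ disjoint layers $N_1,\dots,N_L$, with $n_i=|N_i|$. All networks are simple undirected graphs. We write $d_G(X)$ for the number of links of $G$ with exactly one end in $X$. The graph is $K$-edge-connected if $d_G(X)\ge K$ for every nonempty proper node set $X$. We also write $a^+=\max(a,0)$, and $m(X)=\sum_{w\in X}m(w)$ for node weights $m$.

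Operators $1,\dots,L$ add links in this order, each observing the earlier moves. The adversary moves last. As in \cite{ctz}, it gains $1$ from a disconnected network and pays $c_A\in(0,1)$ per removed link. With the tie convention of \cite{ctz}, the network survives exactly when it is $(k+1)$-edge-connected, where $k=\lfloor1/c_A\rfloor\ge1$.

The type $k$ is private and has a finitely supported prior. Define
\[
\cK=\{0\}\cup\{k+1: k\text{ has positive probability}\},\qquad \kappa=\max\cK .
\]
The \emph{level} of a network is the largest $K\in\cK$ for which it is $K$-edge-connected. Every positive level is at least $2$. At final level $K$, operator $i$ receives $v_i(K)$ minus the cost of its own links. The expected payoffs of \cite{ctz} correspond to $v_i(K)=\Pr[k<K]$. We allow any strictly increasing $v_i:\cK\to\mathbb R$ with $v_i(0)=0$, so stakes and beliefs may differ. Each such function is a multiple of the survival probability under some prior.

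We consider two architectures, with positive costs throughout.
\begin{enumerate}
\item In the \emph{two-layer game} of \cite{ctz}, $L=2$. Operator $i$ pays $c_i$ for a link inside $N_i$ and $\gamma_i$ for a link between the layers. We assume $n_1,n_2\ge\kappa$.
\item In a \emph{stack}, layers are deployed one after another, and $n_i=\nu_in$ for fixed positive integers $\nu_i$. Operator $i$ pays $c_i/n$ for a link inside $N_i$ and, if $i\ge2$, pays $\gamma_i/n$ for a link between $N_i$ and $N_{i-1}$. It can build no other links. We let $n\to\infty$ with all other parameters fixed.
\end{enumerate}

\begin{definition}[SPE]
A subgame perfect equilibrium (SPE) assigns to each operator, after every history, a set of new links that maximizes its expected payoff given the strategies of the later operators.
\end{definition}

The informed player moves last, so no beliefs are updated. The operators play a finite game of perfect information, and an SPE exists. Our results hold however the operators break ties.

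\section{SPE Analysis and Analytical Results}\label{sec:analysis}
\subsection{The Cost of Completing a Network}
Fix disjoint node sets $A$ and $B$. A link is \emph{admissible} if it joins $A$ to $B$, at cost $\gamma$, or lies inside $B$, at cost $c$. Put
\begin{equation}\label{eq:psi}
\beta=\min(\gamma,c/2),\qquad
\psi(a,b)=\gamma a+\beta(b-a)^+=\max\{\gamma a,\ (\gamma-\beta)a+\beta b\}.
\end{equation}
The function $\psi$ is nondecreasing and positively homogeneous, and $\psi(a+t,b+t)=\psi(a,b)+\gamma t$. Moreover,
\begin{equation}\label{eq:rate}
t\mapsto\psi\big((a-t)^+,(b-t)^+\big)\ \text{ decreases at a rate in $[\beta,\gamma]$ until it vanishes.}
\end{equation}

\begin{lemma}\label{lem:count}
A set of admissible links with at least $a$ ends in $A$ and at least $b$ ends in $B$ costs at least $\psi(a,b)$.
\end{lemma}
\begin{proof}
With $s$ links between the sets and $t$ links inside $B$, the cost is $\gamma s+ct\ge\psi(s,s+2t)\ge\psi(a,b)$.
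\end{proof}

The next lemma is a near converse. If a fractional placement of link ends repairs every cut, then real links do so at almost the same cost.

\begin{lemma}\label{lem:complete}
Let $G$ be a simple graph on $N\supseteq A\cup B$, let $J\ge2$ be an integer with $|A|,|B|\ge J$, and let $r\in A\cup B$. Suppose that real weights $m\ge0$, supported on $A\cup B$, satisfy $d_G(X)+m(X)\ge J$ for every nonempty $X\subseteq N\setminus\{r\}$. Then $G$ can be extended to a simple $J$-edge-connected graph by admissible links of total cost at most
\[
\psi(m(A),m(B))+5J^2\gamma .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a core.} Choose a set $R\ni r$ consisting of $J$ nodes of $A$ and $J$ nodes of $B$. Add all missing links between its two sides, at cost at most $J^2\gamma$. Every cut that splits $R$ now has at least $J$ links. Call nonnegative weights $m$ on $(A\cup B)\setminus R$ a \emph{cover} of the current graph if
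\[
f(X):=d(X)+m(X)\ge J\qquad\text{for all nonempty }X\subseteq N\setminus R .
\]
The given weights restrict to a cover. The graph is $J$-edge-connected once zero is a cover.

\emph{Step 2: rounding.} Round the given totals $m(A)$ and $m(B)$ up to integers, and take a vertex of the nonempty polytope of covers whose totals do not exceed these integers. Since $f$ is submodular, two intersecting sets with $f=J$ have a union and an intersection with $f=J$. By standard uncrossing, the tight cut constraints are spanned by those of a laminar family. The sets $A,B$ and the singletons form a second laminar family. The incidence matrix of the union of two laminar families is totally unimodular \cite[Chapter~41]{schrijver}, so the vertex is integral. Passing to it raises $\psi(m(A),m(B))$ by at most $\gamma$.

\emph{Step 3: pairing.} Let $m$ be a minimal integral cover, and put $Q=2J(J+1)$. Each node of positive weight lies in a set with $f=J$, so all weights are at most $J$. Fix $w$ with $m(w)>0$. We claim that there is a set $Z\ni w$ with $m(Z)\le Q$ such that every $w'\notin Z$ of positive weight can be \emph{paired} with $w$. This means that the link $ww'$ is absent, and that adding it while lowering $m(w)$ and $m(w')$ by one leaves a cover.

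Let $W$ be the union of all sets $X\subseteq N\setminus R$ with $w\in X$ and $f(X)\le J+1$. Take a minimal family of such sets with union $W$, and suppose that it has three members $X_1,X_2,X_3$. Let $X_i'$ be the part of $X_i$ outside the other two. It is nonempty by minimality. The function $f$ is the cut function of the multigraph obtained by adding $m(z)$ links from each node $z$ to $r$. Comparing the contributions of each link gives
\[
\sum_{i=1}^3f(X_i)\ \ge\ f(X_1\cap X_2\cap X_3)+\sum_{i=1}^3f(X_i')+2m(w).
\]
Hence $3(J+1)\ge4J+2$, which contradicts $J\ge2$. So the family has at most two members, and $f(W)\le2(J+1)$.

Let $Z$ consist of $W$ and the neighbors of $w$. Then $m(Z)\le m(W)+Jd(W)\le Jf(W)\le Q$. Pairing $w$ with $w'\notin Z$ changes $f$ only on sets containing both nodes. There it lowers $f$ by $2$ from a value of at least $J+2$. This proves the claim.

\emph{Step 4: accounting.} Lower the weights to a minimal integral cover, and do so again after each pairing. While $m(B)>Q$, proceed as follows. If $m(A)>0$, pair a node of $A$ with a node of $B$. If $m(A)=0$ and $c\le2\gamma$, pair two nodes of $B$. Otherwise stop. Step 3 provides the pairs, and each pairing lowers $\psi(m(A),m(B))$ by exactly the cost of its link.

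At the end, either $m(B)\le Q$, or $m(A)=0$ and $\beta=\gamma$. In both cases,
\[
\gamma\,(m(A)+m(B))\le\psi(m(A),m(B))+Q\gamma .
\]
Join each node $w$ of positive weight to $m(w)$ non-neighbors on the opposite side of $R$, or to all of them if there are fewer. In the latter case $w$ has $J$ neighbors in $R$, so every $X\subseteq N\setminus R$ containing $w$ has $d(X)\ge J$. For every other $X\subseteq N\setminus R$, the value $d(X)$ has grown by $m(X)$. Thus zero is a cover. The total excess cost is at most $(J^2+1+Q)\gamma\le5J^2\gamma$.
\end{proof}

\begin{proposition}[No Volume Discount]\label{prop:discount}
Let $2\le J\le K$ and $|A|,|B|\ge J$. If admissible links of cost $C$ make $G$ $K$-edge-connected, then admissible links of cost at most $(J/K)C+5J^2\gamma$ make it $J$-edge-connected.
\end{proposition}
\begin{proof}
Let $E$ be the given links, and put $m=(J/K)\deg_E$. For nonempty proper $X$,
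\[
d_G(X)+m(X)\ge(J/K)\big(d_G(X)+d_E(X)\big)\ge J .
\]
Lemma~\ref{lem:count} gives $\psi(m(A),m(B))\le(J/K)C$. Now apply Lemma~\ref{lem:complete}.
\end{proof}

\subsection{Backward Induction for the Two-Layer Game}
Let $\beta_i,\psi_i$ be given by \eqref{eq:psi} with costs $c_i,\gamma_i$. For operator $i$, the set $B$ is its own layer and $A$ is the other one. For a positive level $K$ and $q\ge0$, define
\begin{align*}
p(K)&=\min_{J\in\cK,\ J<K}\frac{v_2(K)-v_2(J)}{K-J},\\
\Lambda(q)&=\min\{\psi_1(n_2-y,\,n_1-x):\ 0\le x\le n_1,\ 0\le y\le n_2,\ \psi_2(x,y)\le q\},\\
\Pi(K)&=v_1(K)-K\Lambda(p(K)).
\end{align*}
Put $\Pi(0)=0$ and $\Pi^*=\max_{K\in\cK}\Pi(K)$. Here $p(K)$ is the highest constant price at which operator~2 weakly prefers $K$ to every lower level. Leaving $x$ nodes of $N_1$ and $y$ nodes of $N_2$ isolated quotes the price $\psi_2(x,y)$. The value $\Lambda(q)$ is the least that operator~1 pays per unit of connectivity when it quotes at most $q$.

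\begin{theorem}\label{thm:two}
Consider the two-layer game with $n_1,n_2\ge\kappa$, and let $\varepsilon=9\kappa^3\gamma_1\gamma_2/\beta_2$.
\begin{enumerate}
\item In every SPE, the payoff of operator 1 is within $\varepsilon$ of $\Pi^*$, and the level $K$ satisfies $\Pi(K)\ge\Pi^*-2\varepsilon$.
\item If this level is positive, the cost of operator 2 is within $\varepsilon\gamma_2/\beta_1$ of $K\min\{p(K),\psi_2(n_1,n_2)\}$.
\item For every positive $K\in\cK$, operator 1 can build one $K$-edge-connected component, leaving all other nodes isolated, at cost at most $K\Lambda(p(K))+\varepsilon$, so that every best response reaches level at least $K$.
\end{enumerate}
\end{theorem}

When the four link costs are of order $1/n$, we have $\varepsilon=O(\kappa^3/n)$. Whenever the largest value of $\Pi$ exceeds the others by more than $2\varepsilon$, the theorem determines the level exactly.

\begin{proof}
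We first show that, for $0\le q\le q'$,
\begin{align}
\Lambda(q)-\Lambda(q')&\le(\gamma_1/\beta_2)(q'-q),\label{eq:lip1}\\
\Lambda(q)-\Lambda(q')&\ge(\beta_1/\gamma_2)(q'-q)\qquad\text{if }q'\le\psi_2(n_1,n_2).\label{eq:lip2}
\end{align}
For \eqref{eq:lip1}, lower both coordinates of an optimal pair for $q'$ by $(q'-q)/\beta_2$, truncating at zero, and use \eqref{eq:rate}. For \eqref{eq:lip2}, raise both coordinates of an optimal pair for $q$ by $(q'-q)/\gamma_2$, truncating at $n_1$ and $n_2$. The result is feasible for $q'$. The pair cannot reach $(n_1,n_2)$ before the end of this motion, so \eqref{eq:rate} gives the stated decrease of $\psi_1$.

Put $\delta=5\kappa^2\gamma_2$. To prove 3), let $(x^*,y^*)$ attain $\Lambda(p(K))$, and set
\begin{equation}\label{eq:xy}
t=6\kappa^2\gamma_2/\beta_2,\qquad x=\lfloor(x^*-t)^+\rfloor,\qquad y=\lfloor(y^*-t)^+\rfloor .
\end{equation}
Leave $x$ nodes of $N_1$ and $y$ nodes of $N_2$ isolated. At least $\kappa$ nodes remain in each layer. By Lemma~\ref{lem:complete} with weight $K$ on each of them, operator~1 can make these nodes $K$-edge-connected at cost at most
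\[
K\Lambda(p(K))+K\gamma_1(t+1)+5K^2\gamma_1\le K\Lambda(p(K))+\varepsilon .
\]
If $x=y=0$, we are done. Otherwise, $q=\psi_2(x,y)$ satisfies $q\le p(K)-\beta_2t<p(K)-\delta$. A response that ends at a level $J<K$ earns at most $v_2(J)-Jq$, by Lemma~\ref{lem:count}. Apply Lemma~\ref{lem:complete} with $r$ in the component and weight $K$ on each isolated node. It gives a response that earns at least $v_2(K)-Kq-\delta$. This is strictly better, since $(K-J)(p(K)-q)>\delta$.

To prove 1), note that 3) and the empty move guarantee operator~1 at least $\Pi^*-\varepsilon$. It remains to show that it earns at most $\Pi(K)+\varepsilon$ in an SPE of level $K$. This is clear for $K=0$. Otherwise, write the cost of operator~2 as $Kq$. By Proposition~\ref{prop:discount}, or by the empty move when $J=0$, operator~2 could earn at least $v_2(J)-Jq-\delta$ for any level $J<K$. Therefore
\begin{equation}\label{eq:q}
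q\le p(K)+\delta .
\end{equation}
Suppose that its links have $e_i$ ends in $N_i$, and put $x=\min(n_1,e_1/K)$ and $y=\min(n_2,e_2/K)$. Lemma~\ref{lem:count} gives $\psi_2(x,y)\le q$. All final degrees are at least $K$, so operator~1 supplies at least $K(n_1-x)$ ends in $N_1$ and $K(n_2-y)$ ends in $N_2$. Its cost is thus at least $K\Lambda(q)$. By \eqref{eq:lip1} and \eqref{eq:q}, this is at least $K\Lambda(p(K))-\varepsilon$, as required.

To prove 2), put $\bar p=\min\{p(K),\psi_2(n_1,n_2)\}$, so that $\Lambda(\bar p)=\Lambda(p(K))$. Operator~2 can always reach level at least $K$ for $K\psi_2(n_1,n_2)+\delta$. Together with \eqref{eq:q}, this gives $Kq\le K\bar p+\kappa\delta\le K\bar p+\varepsilon\gamma_2/\beta_1$. The cost of operator~1 is at least $K\Lambda(q)$, and by 3) it is at most $K\Lambda(\bar p)+\varepsilon$. If $q<\bar p$, then \eqref{eq:lip2} yields $K(\bar p-q)\le\varepsilon\gamma_2/\beta_1$.
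\end{proof}

\subsection{Backward Induction for Stacks}
In a stack, an intermediate operator both faces a price and quotes one. For $i\ge2$, let $\psi_i$ be given by \eqref{eq:psi} with costs $c_i,\gamma_i$. For the first operator, put $\psi_1(0,b)=c_1b/2$.

We define sets of levels $\cS_i\ni0$, and numbers $x_i(K)$ for positive $K\in\cS_i$. Informally, $x_i(K)n$ is the largest number of isolated nodes that operator $i$ can leave if the later operators are to deliver level $K$. Start with $\cS_L=\cK$ and $x_L=0$. Given $\cS_i$ and $x_i$, put $\pi_i(0,x)=0$ and, for positive $K\in\cS_i$,
\begin{align}
\pi_i(K,x)&=v_i(K)-K\psi_i\big(x,\ \nu_i-x_i(K)\big),\label{eq:pi}\\
\Delta_i(K,x)&=\pi_i(K,x)-\max\{\pi_i(J,x):J\in\cS_i,\ J<K\},\notag\\
x_{i-1}(K)&=\max\{x\in[0,\nu_{i-1}]:\Delta_i(K,x)\ge0\}.\label{eq:rec}
\end{align}
The set $\cS_{i-1}$ consists of $0$ and the levels for which the set in \eqref{eq:rec} is nonempty. For $i=1$ we use only $\pi_1(K,0)$, and we put
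\[
M=\max_{K\in\cS_1}\pi_1(K,0).
\]

\begin{definition}[Nondegenerate Stack]
A stack is nondegenerate if each $x_{i-1}(K)$ is a limit of points $x\in[0,\nu_{i-1}]$ with $\Delta_i(K,x)>0$, and $M$ is attained at a unique level $K^\circ$.
\end{definition}

\begin{proposition}\label{prop:generic}
For each positive level $K$, add a common number $t_K$ to $v_1(K),\dots,v_L(K)$. For almost every small vector $(t_K)$, the resulting stack is nondegenerate. In particular, nondegeneracy is generic even among stacks with identical operators.
\end{proposition}
\begin{proof}
Fix $t_J$ for $J<K$ and vary $t=t_K$. The recursion at lower levels does not depend on $t$. Set $x_i(K)=-1$ when $K\notin\cS_i$. By downward induction on $i$, the value $x_i(K)$ is nondecreasing in $t$, and $\pi_i(K,x)$ increases at rate at least one wherever it is defined.

Outside a countable set of $t$, all the $x_i(K)$ are continuous. At such a $t$ with $K\in\cS_{i-1}$, the value of $x_{i-1}(K)$ at a slightly smaller $t'$ satisfies $\Delta_i\ge t-t'>0$ at $t$. These values give the required limit. Also, $\pi_1(K,0)$ ties with a lower level for only finitely many $t$. The exceptional set is semialgebraic, hence measurable, and Fubini's theorem completes the proof.
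\end{proof}

\begin{theorem}\label{thm:stack}
In a nondegenerate stack, for all sufficiently large $n$, every SPE has level $K^\circ$. The payoff of operator 1 tends to $M$, uniformly over all SPE.
\end{theorem}
\begin{proof}
All error terms below are uniform over histories and equilibria.

\emph{Step 1: the load of a history.} Let $G$ be the graph on $N_1\cup\dots\cup N_i$ after $i$ moves, with $1\le i<L$. For a positive level $K$, define the \emph{load} $\ell_K(G)$ as the minimum of $m(N_i)/(Kn)$ over real weights $m\ge0$ supported on $N_i$ such that
\[
d_G(X)+m(X)\ge K\qquad\text{for all nonempty }X\subseteq N_1\cup\dots\cup N_i .
\]
The load is infinite if there are no such weights. A finite load is at most $\nu_i$, since weights can be truncated at $K$. For $i=L$, let the load be $0$ if $G$ is $K$-edge-connected and infinite otherwise. Loads at level $0$, and all loads for $i=0$, are zero. Multiplying the weights by $J/K$ shows that
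\begin{equation}\label{eq:load}
\ell_J(G)\le\ell_K(G)\qquad\text{for }J\le K .
\end{equation}

Call $G$ a \emph{$(K,z)$-network} if $z\le n_i-\kappa-1$ nodes of $N_i$ are isolated and all other nodes form a $K$-edge-connected graph. If $i<L$, such a network has
\begin{equation}\label{eq:bare}
z/n\le\ell_J(G)\le(z+1)/n\qquad\text{for }0<J\le K .
\end{equation}
Indeed, each isolated node needs weight $J$, and weight $J$ on one further node is then enough.

\emph{Step 2: the cost of one move.} Let operator $i$ face $G$, and let $K>0$.

(a) If it produces $G'$ with finite $\ell_K(G')$, then $\ell_K(G)$ is finite and its cost is at least $K\psi_i(\ell_K(G),\nu_i-\ell_K(G'))$. To see this, note that $d_{G'}(X)\ge K$ for each nonempty set $X$ in the earlier layers. The ends of the new links in $N_{i-1}$ are therefore feasible weights for $G$, and there are at least $Kn\ell_K(G)$ of them. The singleton constraints for $G'$ require at least $Kn(\nu_i-\ell_K(G'))$ ends in $N_i$. Lemma~\ref{lem:count} gives the bound. For $i=1$, counting degrees suffices.

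(b) If $\ell_K(G)$ is finite and $z\le n_i-\kappa-1$, it can produce a $(K,z)$-network at cost at most $K\psi_i(\ell_K(G),\nu_i-z/n)+O(1/n)$. For $i\ge2$, set aside $z$ nodes of $N_i$ and let $B$ be the rest of that layer. Apply Lemma~\ref{lem:complete} with optimal weights on $A=N_{i-1}$ and weight $K$ on each node of $B$. For $i=1$, use a Harary graph.

\emph{Step 3: induction.} We prove the following statements for $i=L,\dots,1$ and all positive levels $K$.
\begin{itemize}
\item[(N$_i$)] If an SPE continuation from a graph $G$ after $i$ moves ends at level $K$, and $n$ is large, then $K\in\cS_i$ and $\ell_K(G)\le x_i(K)+o(1)$.
\item[(S$_i$)] If $K\in\cS_i$, there are integers $0\le z\le n_i-\kappa-1$ with $z/n\to x_i(K)$ such that, for large $n$, every SPE continuation from a $(K,z)$-network ends at level at least $K$.
\end{itemize}
Both hold for $i=L$, with $z=0$. Assume them for $i$. Let operator $i$ face $G$, and suppose that an SPE continuation ends at level $K\ge0$ and pays it $U$. By (N$_i$) and (a), $K\in\cS_i$, the load $\ell_K(G)$ is finite, and
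\begin{equation}\label{eq:up}
U\le\pi_i(K,\ell_K(G))+o(1).
\end{equation}
By (S$_i$) and (b), or by the empty move when $J=0$,
\begin{equation}\label{eq:down}
U\ge\pi_i(J,\ell_J(G))-o(1)\qquad\text{for every }J\in\cS_i\text{ with finite }\ell_J(G).
\end{equation}

Let $i\ge2$ and $K>0$. Each $\pi_i(J,\cdot)$ is nonincreasing, so \eqref{eq:load}, \eqref{eq:up} and \eqref{eq:down} give $\Delta_i(K,\ell_K(G))\ge-o(1)$. The continuous function $\Delta_i(K,\cdot)$ is negative to the right of $x_{i-1}(K)$ in $[0,\nu_{i-1}]$, and on the whole interval if $K\notin\cS_{i-1}$. Compactness yields (N$_{i-1}$).

Next, let $K\in\cS_{i-1}$ be positive and fix $x\in[0,\nu_{i-1}]$ with $\Delta_i(K,x)>0$. Let $G$ be a $(K,z)$-network after $i-1$ moves, with $z=\min(\lfloor xn\rfloor,n_{i-1}-\kappa-1)$. By \eqref{eq:bare} and \eqref{eq:down}, operator $i$ earns at least $\pi_i(K,x)-o(1)$. If play ended at a level $J<K$, then by \eqref{eq:up} it would earn at most $\pi_i(J,x)+o(1)$. This is impossible for large $n$. By nondegeneracy, $x$ can be taken arbitrarily close to $x_{i-1}(K)$. Letting it approach this value slowly enough as $n$ grows gives (S$_{i-1}$).

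Finally, \eqref{eq:up} and \eqref{eq:down} for $i=1$ give $M-o(1)\le U\le\pi_1(K,0)+o(1)$ with $K\in\cS_1$. Both assertions follow.
\end{proof}

\subsection{Efficiency of the Equilibria}
We now take identical layers and operators, with $\nu_i=1$, $v_i=v$, $c_i=2$ and $\gamma_i=\gamma\ge2$. The value $c_i=2$ only fixes the unit of money. The stack is \emph{uniform} if $\gamma=2$, so that all links cost the same. Put
\[
u(K)=v(K)-K,\qquad u^*=\max_{K\in\cK}u(K).
\]
Counting degrees shows that the total payoff at level $K$ is at most $Lu(K)$. Step 2(b) above, with $z=0$, attains this value up to $o(1)$. The team optimum therefore tends to $Lu^*$. We assume $u^*>0$ and let $K^*$ be the least maximizer of $u$. The \emph{margin} $\eta=u^*/v(K^*)$ is the ratio of the team's net benefit to its gross benefit.

In \cite{ctz}, efficiency is measured by comparing the costs of reaching one fixed level. Here the level is chosen by the operators, so we compare total payoffs.

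\begin{definition}[Price of Anarchy]
The price of anarchy is $\PoA=\limsup_{n\to\infty}Lu^*/W_n$, where $W_n$ is the least total payoff of the operators in an SPE.
\end{definition}

\begin{theorem}\label{thm:poa}
The following hold for nondegenerate uniform stacks with $u^*>0$.
\begin{enumerate}
\item Every such stack has $\PoA\le L\,8^{L-1}$.
\item Every such stack has $\PoA\le L\exp\big(L+\sqrt{2L\ln(1/\eta)}\big)$.
\item For large $L$, there are such stacks with $\eta\ge1/(5L)$ and $\PoA\ge\exp(L-O(\sqrt{L\ln L}))$. Their largest attack is exponential in $L$. For large $n$, the team's network survives with probability $1$, and every SPE network survives with probability at most $\exp(-L+O(\sqrt{L\ln L}))$.
\item For $L=2$, the supremum of $\PoA$ is exactly $2$. This also holds for the two-layer game with $n_1=n_2=n$, a common valuation and all link costs equal to $2/n$.
\end{enumerate}
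\end{theorem}

We first rewrite the recursion, counting operators from the end. For $0\le j\le L-1$, put
\[
\cA_j=\cS_{L-j},\qquad y_j=x_{L-j},\qquad V_j(K)=u(K)+Ky_j(K),\qquad V_j(0)=0 .
\]
Then $V_0=u$, $u\le V_j\le v$ on $\cA_j$, and $M=\max V_{L-1}$. For $j\le L-2$, equation \eqref{eq:pi} becomes
\begin{equation}\label{eq:min}
\pi_{L-j}(K,x)=\min\{V_j(K)-(\gamma-1)Kx,\ \ v(K)-\gamma Kx\},
\end{equation}
and the first term attains the minimum when $x+y_j(K)\le1$. Every SPE payoff is nonnegative, so Theorem~\ref{thm:stack} gives
\begin{equation}\label{eq:sandwich}
u^*/u(K^\circ)\le\PoA\le Lu^*/M .
\end{equation}

Call a positive level $K$ a \emph{record} if $u(K)\ge u(J)$ for all levels $J<K$. Call it \emph{saturated} if $y_j(K)\ge1/2$ for some $j$.

\begin{lemma}\label{lem:facts}
In a uniform stack, the positive levels of $\cA_1$ are the records. Moreover, the following hold for $j\le L-2$.
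\begin{enumerate}
\item[(a)] Let $K\in\cA_j$ be a record and let $x\ge0$. If $V_j(K)-V_j(J)\ge(K-J)x$ for all $J<K$ in $\cA_j$, then $K\in\cA_{j+1}$ and $y_{j+1}(K)\ge\min(x,1/2)$.
\item[(b)] If $K$ is saturated, then $M\ge v(K)/2$.
\item[(c)] If $J\in\cA_j$ and $K\in\cA_{j+1}$ are unsaturated and $0<J<K$, then
\[
V_j(K)-V_j(J)\ge(1-J/K)\big(V_{j+1}(K)-u(K)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0$, \eqref{eq:min} equals $u(K)-Kx$, which gives the first assertion.

For (a), replace $x$ by $\min(x,1/2)$. The second term in \eqref{eq:min} is $u(K)+K(1-2x)$. Each of the two terms is then at least as large at $K$ as at $J$, and so is their minimum.

For (b), suppose $y_i(K)\ge1/2$. Then $i\ge1$, so $K$ is a record. If $i\le L-2$, then $\pi_{L-i}(K,1/2)=u(K)\ge u(J)\ge\pi_{L-i}(J,1/2)$ for all $J<K$ in $\cA_i$. Hence $y_{i+1}(K)\ge1/2$. Repeating this gives $M\ge u(K)+K/2\ge v(K)/2$.

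For (c), apply $\Delta_{L-j}(K,x)\ge0$ at $x=y_{j+1}(K)$. The first term of \eqref{eq:min} attains the minimum at both levels.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $\gamma\ge2$ and $\rho=1/(\gamma-1)$. Suppose that $(\rho+\dots+\rho^{L-1})u(K)<K/2$ for all positive levels. For $j\le L-2$ and positive $K\in\cA_j$, put
\[
s_j(K)=\min_{J\in\cA_j,\ J<K}\frac{V_j(K)-V_j(J)}{K-J}.
\]
Then $K\in\cA_{j+1}$ if and only if $s_j(K)\ge0$, and in that case
\begin{equation}\label{eq:thin}
V_{j+1}(K)=u(K)+\rho Ks_j(K).
\end{equation}
The stack is nondegenerate if no $s_j(K)$ vanishes and $V_{L-1}$ has a unique maximizer.
\end{lemma}
\begin{proof}
Comparison with level $0$ shows that $\Delta_{L-j}(K,x)\ge0$ forces $Kx\le\rho V_j(K)$. By induction on $j$, it forces $Kx\le(\rho+\dots+\rho^{j+1})u(K)$. Hence all such $x$, and all $y_j$, are below $1/2$. For $x\le1/2$, the first term of \eqref{eq:min} therefore attains the minimum at every level. So $\Delta_{L-j}(K,x)$ has the sign of $\rho s_j(K)-x$ there, and all assertions follow.
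\end{proof}

If $V_j$ is concave on $\cA_j$, then $s_j(K)$ is its slope on the interval ending at $K$. Each additional operator thus differentiates the value function once more. Derivatives of an arbitrary prior can behave badly, so the upper bounds use potential functions that select a suitable level at each step.

\begin{proof}[Proof of Theorem~\ref{thm:poa}]
\emph{Part 1.} By \eqref{eq:sandwich}, it suffices to prove $M\ge8^{1-L}u^*$. Suppose not. For $j\ge1$, define
\[
Y_j=\sum_{i=0}^j2^{i-j}V_i,\qquad
\Psi_j=\max\{V_j(K)^2/Y_j(K):\ K\in\cA_j\text{ positive and unsaturated}\},
\]
with $0/0=0$. On $\cA_j$ we have $0\le u\le V_j\le Y_j$. We show that $\Psi_j\ge8^{-j}u^*$ for $1\le j\le L-1$. This is a contradiction, because $\Psi_{L-1}\le M$.

The level $K^*$ is a record, and it is unsaturated by Lemma~\ref{lem:facts}(b). Since $V_1(K^*)\ge u^*$, we get $\Psi_1\ge2u^*/3$.

Now let $j\le L-2$ and let $K$ attain $\Psi_j\ge8^{-j}u^*$. Write $V=V_j(K)$ and $Y=Y_j(K)$, so that $V\ge\Psi_j\ge4M$. Put
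\[
V'=\frac{VY}{2(2Y-V)}\le\frac V2 .
\]
For $J<K$ in $\cA_j$, put $t=1-J/K$ and $\delta=V-V_j(J)$. We claim that
\begin{equation}\label{eq:claim}
\delta\ge t\,(V'-u(K))^+ .
\end{equation}
If $J$ is zero or saturated, then $V_j(J)\le2M\le V/2$, and \eqref{eq:claim} holds. Otherwise, Lemma~\ref{lem:facts}(c) for the indices $i<j$ gives
\[
Y-Y_j(J)\ \ge\ \delta+t\sum_{i<j}2^{i-j}\big(V_{i+1}(K)-u(K)\big)\ \ge\ \delta+t\,(Y/2-u(K))^+ .
\]
The last step uses that the sum is nonnegative and equals $Y/2-(1-2^{-j-1})u(K)$. By the choice of $K$,
\[
V_j(J)\le V\sqrt{Y_j(J)/Y}\le V-\frac{V}{2Y}\big(Y-Y_j(J)\big).
\]
Combining the two displays gives $(2Y-V)\delta\ge tV(Y/2-u(K))^+$. Since $V\le2Y-V$, this implies \eqref{eq:claim}.

As $K$ is unsaturated, Lemma~\ref{lem:facts}(a) now gives $K\in\cA_{j+1}$ and $V_{j+1}(K)\ge V'$. We have $Y_{j+1}=V_{j+1}+Y_j/2$, and $z^2/(z+Y/2)$ increases with $z\ge0$. Therefore
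\[
\Psi_{j+1}\ge\frac{V'^2}{V'+Y/2}=\frac{V^2}{4(2Y-V)}\ge\frac{\Psi_j}{8}.
\]

\emph{Part 2.} Fix $a>0$, put $\sigma=a/(1+a)$, and define
\[
\Phi_j=\max\{V_j(K)/v(K)^\sigma:\ K\in\cA_j,\ K>0\}.
\]
Evaluating at $K^*$ gives $\Phi_0^{1+a}\ge u^*\eta^a$. Suppose $\Phi_j>0$ and let $K$ attain it. Then $K$ is a record, by Lemma~\ref{lem:facts} if $j\ge1$, and because $v$ is increasing if $j=0$. Since $V_j\le v$, we have $\Phi_j^{1+a}\le V_j(K)\le v(K)$. Hence $M\ge\Phi_j^{1+a}/2$ if $K$ is saturated or $j=L-1$.

In the remaining case, take $J<K$ in $\cA_j$. We have $v(K)-v(J)\ge K-J$ because $K$ is a record. Concavity of $z^\sigma$ gives
\[
V_j(J)\le V_j(K)\Big(\frac{v(J)}{v(K)}\Big)^{\sigma}\le V_j(K)-(K-J)\frac{\sigma V_j(K)}{v(K)} .
\]
By Lemma~\ref{lem:facts}(a), $K\in\cA_{j+1}$ and
\[
V_{j+1}(K)\ge u(K)+\sigma V_j(K)\Big(1-\frac{u(K)}{v(K)}\Big)\ge\sigma V_j(K).
\]
Thus $\Phi_{j+1}\ge\sigma\Phi_j$. Iterating until the maximizer is saturated or $j=L-1$, we obtain
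\[
M\ge\tfrac12\,\sigma^{(L-1)(1+a)}\,\eta^a\,u^* .
\]
Since $(1+a)\ln(1+1/a)\le1+1/(2a)$, it follows that
\[
u^*/M\le2\exp\Big(L-1+\frac{L}{2a}+a\ln\frac1\eta\Big).
\]
Take $a=\sqrt{L/(2\ln(1/\eta))}$ and use \eqref{eq:sandwich}.

\emph{Part 3.} Put $b=\lceil\sqrt{L/\ln L}\rceil$, $\mu=1+1/b$ and $\kappa=\lfloor(\mu^L/(3L))^b\rfloor$. As $b\ln\mu\ge1-1/(2b)$, we have $\ln\kappa\ge L-O(\sqrt{L\ln L})$. Let
\[
\cK=\{0,2\}\cup\{2b+2,\,2b+3,\dots,\kappa\}.
\]
Define an increasing rational-valued function $h$ on the positive levels by
\[
h(2)=0,\qquad h(2b+2)=1,\qquad h(K-1)=h(K)\Big(1-\frac1{b(K-1)}\Big)\quad\text{for }K>2b+2 .
\]
A direct computation shows that $Kh(K)$, with value $0$ at $0$, has slope $\mu h(K)$ on the interval ending at $K$. Also,
\[
\ln h(\kappa)\le\sum_{K=2b+3}^{\kappa}\frac1{b(K-2)}\le\frac{\ln\kappa}{b},\qquad\text{so}\qquad h(\kappa)\le\frac{\mu^L}{3L}.
\]
Choose an irrational $H$ between $2h(\kappa)$ and $3h(\kappa)$, and set
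\[
u(K)=\frac K{2L}\Big(1-\frac{h(K)}H\Big),\qquad v(K)=K+u(K).
\]
The function $u$ is increasing, so $v$ is a valid valuation, with prior $\Pr[k<K]=v(K)/v(\kappa)$. We have $K^*=\kappa$, $u^*\ge\kappa/(4L)$ and $\eta\ge1/(4L+1)$.

Lemma~\ref{lem:thin} applies with $\rho=1$. Put $D_j=1+\mu+\dots+\mu^j$. By induction, $\cA_j$ is an initial segment of $\cK$, and on it
\[
V_j(K)=\frac K{2L}\Big(j+1-\frac{D_jh(K)}H\Big).
\]
Indeed, this function has slope $(j+1-\mu D_jh(K)/H)/(2L)$ on the interval ending at $K$. These slopes decrease in $K$, are positive at $K=2$, and never vanish. Equation \eqref{eq:thin} then gives the formula for $j+1$.

Since $\mu D_{L-1}/H\ge\mu^L/H>L$, all slopes of $V_{L-1}$ beyond level $2$ are negative. The stack is thus nondegenerate with $K^\circ=2$. As $u(2)=1/L$, \eqref{eq:sandwich} gives $\PoA\ge\kappa/4$. The equilibrium survival probability is $v(2)/v(\kappa)\le3/\kappa$.

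\emph{Part 4.} The level $K^*$ is a record, so $M\ge V_1(K^*)\ge u^*$ and $\PoA\le2$. For the lower bound, fix $\theta\in(0,1)$ and take the positive levels $2^s$, $1\le s\le S$, with
\[
u(2^s)=\tfrac12\big(1+\theta-\theta(2/3)^{s-1}\big).
\]
This function is increasing and concave, and Lemma~\ref{lem:thin} applies. It gives $V_1(2)=1$, and $V_1(2^s)=3u(2^s)-2u(2^{s-1})=(1+\theta)/2$ for $s\ge2$. Hence $K^\circ=2$. The ratio $u^*/u(2)$ tends to $2$ as $S\to\infty$ and $\theta\to1$.

In the two-layer game, $\psi_1(n-y,n-x)+\psi_2(x,y)\ge2$, with equality when $x\le y$. So $\Lambda(q)=(2-q)^+$. Since $p(K^*)\ge1$, we have $\Pi^*\ge u^*$. In the example above, $\Pi=V_1$. Theorem~\ref{thm:two} now gives both bounds.
\end{proof}

\textit{Remark:} The loss of security in 3) is caused by uncertainty. With a known attacker, $\cK=\{0,K^*\}$. Then $\Delta_i(K^*,\cdot)$ is strictly decreasing and $\Delta_i(K^*,0)\ge u^*>0$ at every step. The stack is nondegenerate, and $K^\circ=K^*$ for any number of layers.

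\section{Design and Analysis of Algorithm for Network Construction}\label{sec:alg}
\subsection{Network Construction Algorithm Design}
For the two-layer game, the proof of Theorem~\ref{thm:two} gives a construction in three stages.

\textbf{Stage 1.} Compute $p(K)$ and $\Lambda(p(K))$ for each positive level, and choose $K$ maximizing $\Pi$. If $K=0$, operator~1 builds nothing and the construction stops.

\textbf{Stage 2.} Set aside the numbers of nodes given by \eqref{eq:xy}. Build the links of operator~1 on the other nodes by Lemma~\ref{lem:complete}, with weight $K$ on each.

\textbf{Stage 3.} Build the links of operator~2 by Lemma~\ref{lem:complete}, with weight $K$ on each isolated node.

Against any best response, the move of operator~1 earns at least its SPE payoff minus $2\varepsilon$. By Lemma~\ref{lem:count}, the links of Stage 3 cost at most $5\kappa^2\gamma_2$ more than the cheapest completion to level $K$.

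\subsection{Complexity and Scalability Analysis}
Stage 1 solves one linear program of constant size per level. In Stages 2 and 3 the weights are integral, so no rounding is needed. The total weight is at most $\kappa(n_1+n_2)$, and each reduction or pairing lowers it. Whether given weights form a cover can be tested by a minimum cut computation. The construction therefore runs in polynomial time.

For stacks, each instance of \eqref{eq:rec} involves fewer than $|\cK|$ inequalities in one variable, each with at most three linear pieces. Hence $K^\circ$ and $M$ are computed with a number of arithmetic operations that is polynomial in $L$ and $|\cK|$ and independent of $n$.

\section{Case Studies}\label{sec:cases}
\subsection{Impact of the Leader's Topology}
Consider the two-layer game with $n$ aerial and $n$ ground vehicles, where $n$ is large and even. Every link costs $2/n$, and the attacker can remove $1$ or $3$ links with equal probability. Let $v_1(K)=0.6K$ and $v_2(K)=1.6K$ on $\cK=\{0,2,4\}$. The table compares two ways for operator~1 to place $n$ links. Its entries follow from Lemmas~\ref{lem:count} and \ref{lem:complete}, up to $O(1/n)$.
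\begin{center}
\begin{tabular}{l|cc|c|c}
 & \multicolumn{2}{c|}{Cost to operator 2} & Level & Payoff of\\
Network of operator 1 & level 2 & level 4 & chosen & operator 1\\\hline
Hamiltonian cycle on $N_1$ & 2 & 6 & 2 & $-0.8$\\
4-regular Harary graph on half of $N_1$ & 3 & 6 & 4 & $0.4$
\end{tabular}
\end{center}
The two designs would be interchangeable if $k=3$ were known. Under uncertainty, the cycle makes partial security cheap, and the follower stops at level $2$. By Theorem~\ref{thm:two}, the leader's equilibrium payoff tends to $0.8$. It approaches this value by securing about two fifths of its layer.

\subsection{Impact of the Number of Layers and the Interconnection Cost}
Consider a stack of identical layers with $\gamma\ge2$. Fix $\alpha>0$, and take the positive levels $2s$, $1\le s\le\lceil\alpha\rceil$, with
\[
u(2s)=\epsilon\Big(\alpha s-\binom s2\Big).
\]
Choose $\epsilon>0$ small enough for Lemma~\ref{lem:thin}. If $\gamma>2$, one choice works for all $L$. For small $\epsilon$, the prior is nearly uniform on the odd attack sizes $1,3,\dots,2\lceil\alpha\rceil-1$. Equation \eqref{eq:thin} gives
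\[
V_j(2s)=\epsilon\Big(\alpha s\sum_{i=0}^j\rho^i-\binom s2\sum_{i=0}^j(2\rho)^i\Big).
\]
Put $r_L=\sum_{i<L}\rho^i\big/\sum_{i<L}(2\rho)^i$, which decreases in $L$. Assume that none of $\alpha r_1,\dots,\alpha r_L$ is an integer. For large $n$, the team then deters all $\lceil\alpha\rceil$ attacker types, while every SPE deters exactly $\lceil\alpha r_L\rceil$ of them.

For uniform costs, $r_L=L/(2^L-1)$. With $\alpha=99.5$, the team deters $100$ types, while stacks of $2$, $3$, $4$, $5$ and $10$ operators deter $67$, $43$, $27$, $17$ and $1$.

There is a sharp threshold at $\gamma=3$, where a link between layers costs $1.5$ times as much as an internal link. As $L$ grows, $r_L$ tends to $(\gamma-3)/(\gamma-2)$ for $\gamma>3$, behaves like $2/L$ for $\gamma=3$, and decays exponentially for $2\le\gamma<3$. The limiting team optimum does not depend on $\gamma$. In this family, cheaper interconnection makes it more profitable to pass work to the next operator, and security falls as a result.

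\section{Conclusion}\label{sec:conclusion}
We have solved the Bayesian version of the two-layer design game of \cite{ctz} for finitely supported priors, up to an additive error that does not grow with the network. The leader's topology acts as a price for connectivity, and isolated nodes are the best way to set it. In large nondegenerate stacks, the same principle determines the equilibrium level. For uniform stacks, it yields a worst-case price of anarchy of $2$ with two operators and $2^{\Theta(L)}$ with $L$ operators.

Two questions remain open. Without a condition on the margin, we have shown only that the base of the exponential lies between $e$ and $8$. Also, our results for three or more operators concern stacks. If an operator can attach links to a later layer, it can take away the isolated nodes with which its follower would quote a price, and our recursion does not cover that case.

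\begin{thebibliography}{99}
\bibitem{ctz} J. Chen, C. Touati, and Q. Zhu, ``A dynamic game approach to designing secure interdependent IoT-enabled infrastructure network,'' \emph{IEEE Trans. Netw. Sci. Eng.}, 2021, arXiv:2108.13159.
\bibitem{dg} M. Dziubi\'nski and S. Goyal, ``Network design and defence,'' \emph{Games Econ. Behav.}, vol. 79, 2013.
\bibitem{bct} C. Bravard, L. Charroin, and C. Touati, ``Optimal design and defense of networks under link attacks,'' \emph{J. Math. Econ.}, vol. 68, 2017.
\bibitem{ctz2} J. Chen, C. Touati, and Q. Zhu, ``Optimal secure multi-layer IoT network design,'' arXiv:1707.07046.
\bibitem{ctz3} J. Chen, C. Touati, and Q. Zhu, ``A dynamic game approach to strategic design of secure and resilient infrastructure network,'' arXiv:1906.07185.
\bibitem{harary} F. Harary, ``The maximum connectivity of a graph,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 48, 1962.
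\bibitem{frank} A. Frank, ``Augmenting graphs to meet edge-connectivity requirements,'' \emph{SIAM J. Discrete Math.}, vol. 5, 1992.
\bibitem{lovasz} L. Lov\'asz, \emph{Combinatorial Problems and Exercises}. North-Holland, 1979.
\bibitem{bj} J. Bang-Jensen and T. Jord\'an, ``Edge-connectivity augmentation preserving simplicity,'' \emph{SIAM J. Discrete Math.}, vol. 11, 1998.
\bibitem{bgjs} J. Bang-Jensen, H. N. Gabow, T. Jord\'an, and Z. Szigeti, ``Edge-connectivity augmentation with partition constraints,'' \emph{SIAM J. Discrete Math.}, vol. 12, 1999.
\bibitem{hkz} D. E. Hershkowitz, N. Klein, and R. Zenklusen, ``Ghost value augmentation for $k$-edge-connectivity,'' in \emph{Proc. ACM STOC}, 2024.
\bibitem{varian} H. R. Varian, ``Sequential contributions to public goods,'' \emph{J. Public Econ.}, vol. 53, 1994.
\bibitem{hirshleifer} J. Hirshleifer, ``From weakest-link to best-shot: The voluntary provision of public goods,'' \emph{Public Choice}, vol. 41, 1983.
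\bibitem{vicary} S. Vicary, ``Transfers and the weakest-link: An extension of Hirshleifer's analysis,'' \emph{J. Public Econ.}, vol. 43, 1990.
\bibitem{guttman} J. M. Guttman, ``Understanding collective action: Matching behavior,'' \emph{Amer. Econ. Rev.}, vol. 68, 1978.
\bibitem{spengler} J. J. Spengler, ``Vertical integration and antitrust policy,'' \emph{J. Polit. Econ.}, vol. 58, 1950.
\bibitem{ck} C. J. Corbett and U. S. Karmarkar, ``Competition and structure in serial supply chains with deterministic demand,'' \emph{Management Sci.}, vol. 47, 2001.
\bibitem{pr} G. Perakis and G. Roels, ``The price of anarchy in supply chains: Quantifying the efficiency of price-only contracts,'' \emph{Management Sci.}, vol. 53, 2007.
\bibitem{hinnosaar} T. Hinnosaar, ``Price setting on a network,'' arXiv:1904.06757.
\bibitem{schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
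\end{thebibliography}

\end{document}
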